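# The worst-case duality gap of nonconvex stochastic optimization problems up to a factor log log p, with application to selective data editing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of an expectation under $p$ expectation constraints, when the decision must be measurable with respect to a given $\sigma$-field. Arbués, González and Revilla proved existence of solutions and Lagrangian duality for convex problems of this kind. We assume only a compact decision set, continuous and integrably bounded integrands, and Slater's condition. From bounds on the nonconvexity of each constraint on each atom of the $\sigma$-field we define an explicit threshold $\tau$. We prove that the duality gap, relative to the gap at the Slater point, is $O(\tau\log\log p)$. For every array of bounds, some problem has relative gap at least $\min\{1,\tau\}/10$, and the order of the factor $\log\log p$ cannot be reduced. The threshold is zero for convex problems and for atomless information. As an application, we bound what randomization can gain in selective editing with quadratic constraints.

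**Keywords:** Stochastic Programming; Duality Gap; Discrepancy; Selective Editing

**AMS Subject Classification:** 90C15; 90C26; 90C46; 11K38

## 1 Introduction

Suppose that a decision $x$ is taken after observing part of a random outcome $\omega$. We wish to maximize the mean of a reward $f(x,\omega)$ while the means of $p$ costs stay nonpositive. With a Lagrange multiplier for each cost, the problem splits into one deterministic problem per observation. Arbués, González and Revilla [2, Proposition 1] justified this method for convex problems with countably generated information: the primal and dual problems have solutions, and every primal solution maximizes the Lagrangian at the optimal multipliers. They applied it to the choice of the questionnaires of a survey that should be edited by hand.

That application is not convex, since the decisions are binary and their randomized version leads to indefinite quadratic constraints. When the information has no atoms, it is classical that Lyapunov's theorem can replace convexity (see [4], [12] and, for a recent use, [18]). Atoms are present, however, whenever the observations are discrete or the expectation is replaced by a sample mean.

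With atoms, duality holds only approximately. Elton and Hill [9] bounded the error in Lyapunov's theorem in terms of the largest atom. The Shapley–Folkman lemma [21] leads to the gap estimates of [3], [7] and [8]. Discrepancy theory controls the error in each constraint: Ambrus and Bozzai [1] extended Spencer's $\sqrt p$ bound [20] to choices from finite sets, and Guo, Fang and Lu [10] proved the Komlós conjecture. These results depend on a few norms of the data. They can be far from the truth when different constraints are sensitive to different atoms.

Here we allow an arbitrary bound $b_{ki}$ on the nonconvexity of constraint $k$ on atom $i$. Roughly, the threshold $\tau$ is the least tolerance at which random rounding of any $s$ atoms violates at most $s$ constraints on average. Under compactness, continuity, integrability and Slater assumptions, we show that the worst relative gap lies between constant multiples of $\min\{1,\tau\}$ and $\tau\log\log p$ for every array $(b_{ki})$. Both orders occur. The case $\tau=0$ contains the result of [2]. We know of no earlier estimate of this precision for arbitrary arrays.

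The proof uses partial rounding, as in [20]. Exponential weights corrected by a variance term, and the choice of directions in which they decrease, come from [5], [6] and [14]. The idea of controlling the rounding by a spectral potential comes from the algorithms for the Komlós problem in [11] and [15]. Our contribution is to drive such a potential by $\tau$ alone, with no bound on the column norms, and to find the exact order of the resulting loss.

Section 2 states the main result and reduces it to a rounding problem, which is solved in section 3. Section 4 contains the lower bounds and section 5 the application. We close with some conclusions.

## 2 The general problem

Let $(\Omega,\mathcal F,P)$ be a probability space and $\mathcal G\subset\mathcal F$ any $\sigma$-field. We are given $f:\mathbb R^N\times\Omega\to\mathbb R$, a vector function $g_1$ on $\mathbb R^N$, and $g_2=(g_2^1,\dots,g_2^p):\mathbb R^N\times\Omega\to\mathbb R^p$. Put $C=\{z:g_1(z)\le0\}$ and let $X$ be the set of $\mathcal G$-measurable random vectors with values in $C$. Writing $f(x)$ for $\omega\mapsto f(x(\omega),\omega)$, the problem is

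$$[P]\qquad \max_{x\in X}\ \mathbf E[f(x)]\quad\text{s.t.}\quad \mathbf E[g_2(x)]\le0 .$$

We set $\theta=(-f,g_2)$ and number its coordinates $0,1,\dots,p$. Logarithms are natural, and $K$ denotes a universal constant that may change between occurrences.

### 2.1 Duality without convexity

**Assumption 1.** *$C$ is compact.*

**Assumption 2.** *$\theta$ is measurable in $\omega$ and continuous in $z\in C$, and $\mathbf E[\max_{z\in C}\|\theta(z,\cdot)\|]<\infty$.*

**Assumption 3.** *There is $x_0\in X$ with $\mathbf E[g_2^k(x_0)]\le-1$ for all $k$.*

Assumption 3 is Slater's condition, after a rescaling of each constraint. With that rescaling, the hypotheses of [2] imply ours, the expectations there being understood as finite.

Let $\mathcal L(x,\lambda)=\mathbf E[f(x)]-\lambda^T\mathbf E[g_2(x)]$. Problem $[P(\lambda)]$ is to maximize $\mathcal L(\cdot,\lambda)$ over $X$, and $\varphi(\lambda)$ is its value. The dual problem $[D]$ is to minimize $\varphi$ over $\lambda\ge0$.

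Let $A_1,A_2,\dots$ be disjoint representatives of the atoms of $P$ on $\mathcal G$. There are at most countably many, and there may be none. Let $A_0$ be the rest of $\Omega$, and put

$$Y_i=\{\mathbf E[\theta(x)1_{A_i}]:x\in X\}\subset\mathbb R^{p+1}.$$

The next notion is a coordinatewise form of Starr's inner radius [21].

**Definition 1.** *A bounded array $b=(b_{ki})$ of nonnegative numbers is a nonconvexity bound for $[P]$ if, for each $i\ge1$, every point of $\operatorname{conv}Y_i$ lies in the convex hull of a finite set $V\subset Y_i+\mathbb R_+^{p+1}$ with*

$$|v_k-v'_k|\le b_{ki}\qquad(v,v'\in V,\ 1\le k\le p).\tag{1}$$

One can always take $b_{ki}=\max_{z,z'\in C}\mathbf E[(g_2^k(z)-g_2^k(z'))1_{A_i}]$. If $C$, $-f$ and $g_2$ are convex, then $Y_i+\mathbb R_+^{p+1}$ is convex and one can take $b=0$.

**Definition 2.** *Let $\xi_1,\xi_2,\dots$ be independent uniform signs. The threshold $\tau=\tau(b)$ is the least $t\ge\sup_{k,i}b_{ki}$ such that*

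$$\sum_{k=1}^p\Pr\Big[\sum_{i\in S}\xi_ib_{ki}>t\Big]\le|S|\quad\text{for every finite set }S\text{ of indices}.\tag{2}$$

Let $\kappa=\sup_i(\sum_kb_{ki}^2)^{1/2}$. Chebyshev's inequality shows that $\tau\le\kappa$. For a sufficiently large universal constant $K_0$, define

$$\delta=K_0\,\tau\,\min\big\{\log\log(16p),\ \log(2+\kappa/\tau)\big\}.\tag{3}$$

This quantity is nondecreasing in $\tau$ and in $\kappa$. If $b=0$ or there are no atoms, we set $\tau=\delta=0$. Our main result is the following.

**Proposition 1.** *Let assumptions 1–3 hold and let $b$ be a nonconvexity bound for $[P]$.*

*i) Both $[P]$ and $[D]$ have solutions.*

*ii) If $x$ solves $[P]$ and $\bar\lambda$ solves $[D]$, then*

$$0\le\varphi(\bar\lambda)-\mathcal L(x,\bar\lambda)\le\varphi(\bar\lambda)-\mathbf E[f(x)]\le\min\{1,\delta\}\,\big(\varphi(\bar\lambda)-\mathbf E[f(x_0)]\big).$$

*iii) If $\bar\lambda$ solves $[D]$, then $[P(\bar\lambda)]$ has a solution $\bar x$ with $\mathbf E[f(\bar x)]\ge\varphi(\bar\lambda)$ and $\mathbf E[g_2^k(\bar x)]\le\delta$ for all $k$.*

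We call $(\varphi(\bar\lambda)-\mathbf E[f(x)])/(\varphi(\bar\lambda)-\mathbf E[f(x_0)])$ the *relative gap*, with $0/0=0$.

Earlier rounding results would give, in place of $\delta$, a constant multiple of any of the following quantities.

- (a) The largest sum of at most $p+1$ entries of a row of $b$, by the Shapley–Folkman lemma.
- (b) $\sqrt{\log(2p)}$ times the largest Euclidean norm of at most $p+1$ entries of a row, by that lemma followed by independent rounding.
- (c) $\sqrt p\,\sup b_{ki}$, by [1].
- (d) $\kappa$, by [10] and the reduction from finite sets to signs described in [1].

The bound (3) never exceeds a constant multiple of (c) or (d). It can exceed (a) or (b), but section 4 implies that it does so by at most a factor of order $\log\log p$.

In the other direction the difference can be large. Take $p$ atoms, $b_{k1}=1$, and $b_{ki}=k^{-1/2}$ for $i\ge2$. By Hoeffding's inequality, the $k$-th term of (2) at $t=1+\sqrt2$ is at most $e^{-k/|S|}$, so $\tau\le3$. Thus $\delta=O(\log\log p)$, whereas each of (a)–(d) is at least of order $\sqrt p$. The estimates of [3] and [7] measure nonconvexity through the objective and are not directly comparable with ours.

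### 2.2 Partial information

We first reduce $[P]$ to finite dimension by standard arguments.

**Lemma 1.** *Under assumptions 1–3, every $Y_i$ is compact, $Y_0$ is convex, and $Y=\{\mathbf E[\theta(x)]:x\in X\}$ is compact and equals $\sum_{i\ge0}Y_i$.*

*Proof.* Regard $\theta$ as an integrable random element of the separable Banach space of continuous maps $C\to\mathbb R^{p+1}$, and let $\theta^*=\mathbf E[\theta|\mathcal G]$. The identity $\mathbf E[\theta(x)1_{A_i}]=\mathbf E[\theta^*(x)1_{A_i}]$ holds for simple $x\in X$, and hence for all $x\in X$ by dominated convergence.

By the measurable implicit function theorem [19, Theorem 14.16], every $\mathcal G$-measurable selection of $\omega\mapsto\theta^*(C,\omega)$ has the form $\theta^*(x)$ with $x\in X$. So $Y_0$ is the integral of a measurable, compact-valued, integrably bounded correspondence over an atomless finite measure space. Such an integral is compact and convex [12, D.II.4].

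For $i\ge1$, every $x\in X$ is a.s. constant on $A_i$, so $Y_i$ is a continuous image of $C$. Decisions can be chosen separately on each $A_i$, which gives $Y=\sum_iY_i$. Since $\sum_i\max_{y\in Y_i}\|y\|<\infty$, summation is continuous on the compact space $\prod_iY_i$, and $Y$ is compact. □

The atoms are handled by the next result, which is proved in section 3.

**Proposition 2.** *Let $V_1,\dots,V_n\subset\mathbb R^{p+1}$ be nonempty finite sets such that $V_i$ satisfies (1), and let $\delta$ be given by (3). For every $y\in\sum_i\operatorname{conv}V_i$ there is $v\in\sum_iV_i$ with $v_0\le y_0$ and $v_k\le y_k+\delta$ for $1\le k\le p$.*

*Proof of proposition 1.* Problem $[P]$ is feasible and $Y$ is compact, so $[P]$ has a solution. The convex problem

$$\max\{-y_0:\ y\in\operatorname{conv}Y,\ y_1,\dots,y_p\le0\}\tag{4}$$

has a solution $y^*$ and the Slater point $y^\circ=\mathbf E[\theta(x_0)]$. Its dual function is $\varphi$. By Lagrange duality [16, p. 224], $[D]$ has a solution, and $\varphi(\bar\lambda)=-y_0^*$ for every solution $\bar\lambda$. This proves i).

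Put $\pi(y)=y_0+\sum_k\bar\lambda_ky_k$. The minimum of $\pi$ on $\operatorname{conv}Y$ is $-\varphi(\bar\lambda)$, and it is attained at $y^*$ because $\pi(y^*)\le y_0^*$.

We claim that for each $y\in\operatorname{conv}Y$ there is $y'\in Y$ with $y'_0\le y_0$ and $y'_k\le y_k+\delta$ for $k\ge1$. Moreover, if $y$ minimizes $\pi$, then $y'$ can be chosen to minimize it too.

Write $y=\sum_iy^i$ with $y^0\in Y_0$ and $y^i\in\operatorname{conv}Y_i$. For $i\ge1$, choose $V_i$ as in definition 1 so that $y^i$ is a convex combination of all its points with positive weights. Apply proposition 2 to $y^1+\dots+y^n$. Replace each selected point of $V_i$ by a point of $Y_i$ that is coordinatewise no larger. Add $y^0$ and arbitrary points of $Y_i$ for $i>n$.

The resulting point of $Y$ satisfies the claimed inequalities up to an error that tends to zero as $n\to\infty$. We take a limit point as $y'$. If there are finitely many atoms, we simply let $n$ be their number.

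If $y$ minimizes $\pi$, then $\pi(y^i)=\min_{Y_i}\pi$ for all $i$. As $\pi$ has nonnegative coefficients, $\pi\ge\pi(y^i)$ on $V_i$, and hence $\pi=\pi(y^i)$ on $V_i$. The construction therefore gives $\pi(y')\le\pi(y)$, and the claim is proved.

Part iii) is the claim for $y^*$. In ii), the first two inequalities follow from the definition of $\varphi$ and the feasibility of $x$. If $\delta\ge1$, the third holds because $x_0$ is feasible. If $\delta<1$, apply the claim to $(1-\delta)y^*+\delta y^\circ$, whose last $p$ coordinates are at most $-\delta$. This gives a feasible decision with value at least $(1-\delta)\varphi(\bar\lambda)+\delta\,\mathbf E[f(x_0)]$. □

## 3 The rounding problem

We now prove proposition 2. If $\tau=0$, it suffices to choose in each $V_i$ a point with least coordinate $0$. Otherwise we rescale so that $\tau=1$. Then $b_{ki}\le1\le\kappa$.

By the Shapley–Folkman lemma [21], $y$ is a sum of points of the sets $\operatorname{conv}V_i$, of which at most $p+1$ lie outside the corresponding $V_i$. We fix the others, and so assume $n\le2p$. Condition (2) with $t=1$ and the bound $\kappa$ on the column norms remain valid.

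We put $H=e^{17}$, and write $q(S)=\sum_{i\in S}q_i$ for a vector $q$.

### 3.1 Consequences of the threshold condition

The tail estimate in the next proof is a form of the lower bound of Montgomery-Smith [17].

**Lemma 2.** *Let $L\ge1$, let $m_{ki}=\min\{Lb_{ki}^2,b_{ki}\}$, and let $S$ be a set of indices.*

*i) At most $e^{11L}|S|$ coordinates $k$ have $m_k(S)\ge9$.*

*ii) At most $|S|/8$ coordinates $k$ have $\sum_{i\in S}b_{ki}^2\ge H$.*

*iii) Let $U$ be a set of coordinates with $m_k(S)\le4H$. There are numbers $0\le q_{ki}\le m_{ki}$, for $k\in U$ and $i\in S$, such that*

$$m_k(S)-q_k(S)<9\quad(k\in U),\qquad \sum_{k\in U}q_{ki}\le4He^{11L}\quad(i\in S).$$

*Proof.* i) Suppose $m_k(S)\ge9$. Put $T=\sum_{i\in S}\xi_ib_{ki}$ and $\sigma^2=\mathbf E[T^2]$. By (2), it is enough to show that $\Pr[T>1]\ge e^{-11L}$.

If $\sigma>2$, the Paley–Zygmund inequality and $\mathbf E[T^4]\le3\sigma^4$ give $\Pr[T>1]\ge3/32$.

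If $\sigma\le2$, put $t_i=\gamma\min\{Lb_{ki},1\}$, with $\gamma\in(0,1]$ chosen so that $\sum_{i\in S}t_ib_{ki}=9$. Then $\sum_{i\in S}t_i^2\le9L$. Under the density $R=\prod_{i\in S}(1+t_i\xi_i)$, the variable $T$ has mean $9$ and variance at most $4$, so it exceeds $1$ with probability at least $1/2$. By the Cauchy–Schwarz inequality,

$$\Pr[T>1]\ge\frac1{4\,\mathbf E[R^2]}\ge\frac{e^{-9L}}4\ge e^{-11L}.$$

ii) Form $S'\subset S$ by keeping each index independently with probability $18/H$. For each coordinate in question, $\sum_{i\in S'}b_{ki}^2$ has mean at least $18$ and variance at most its mean. It is therefore at least $9$ with probability at least $1/2$. By i) with $L=1$, the number of such coordinates is at most $2e^{11}\mathbf E|S'|=36e^{-6}|S|\le|S|/8$.

iii) Start with $S'=S$ and delete indices one at a time. Call $k\in U$ active while $m_k(S')\ge9$. By i), the sum of $m_{ki}$ over active $k$ and $i\in S'$ is at most $4He^{11L}|S'|$. Hence some $i\in S'$ has $\sum_{k\text{ active}}m_{ki}\le4He^{11L}$. Set $q_{ki}=m_{ki}$ for active $k$ and $q_{ki}=0$ for the others, and delete $i$. Each coordinate loses only the mass that remains when it becomes inactive, which is less than $9$. □

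### 3.2 Partial rounding

A *state* is a family $\mu=(\mu_1,\dots,\mu_n)$ of probability vectors on $V_1,\dots,V_n$. Its Euclidean norm satisfies $\|\mu\|^2\le n$. An index $i$ is *fractional* if $\mu_i$ is not a point mass. Let $a_{ki}(\mu)$ and $\sigma_{ki}^2(\mu)$ be the mean and variance of the $k$-th coordinate under $\mu_i$, and let $y_k(\mu)=\sum_ia_{ki}(\mu)$.

A *monitor* for a coordinate $k\ge1$ consists of a number $L>0$, a set $I$ of indices with $b_{ki}\le1/L$, a constant $c$ and a vector $q\in[0,1]^n$. It defines an affine function and a weight,

$$\ell(\mu)=\frac L{80}\sum_{i\in I}a_{ki}(\mu)-c,\qquad W(\mu)=\exp\Big(\ell(\mu)+\frac{L^2}{160}\sum_{i\in I}\sigma_{ki}^2(\mu)\Big).$$

Take a set $S$ of indices, finitely many monitors labelled by $j$, and a diagonal matrix $\Delta$ with entries in $[0,1/8]$. We consider the matrix

$$M(\mu)=\Delta+\frac{2n-\|\mu\|^2}{16n^2}\mathbf 1\mathbf 1^T+\sum_jW_j(\mu)\,q_jq_j^T,\tag{5}$$

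restricted to the rows and columns in $S$. It is positive semidefinite and has positive entries. By Perron's theorem, its spectral norm $\|M(\mu)\|$ is a simple eigenvalue with a positive eigenvector. The first two terms of (5) together have norm at most $1/4$.

**Lemma 3.** *Let $S$ be the set of fractional indices of a state $\mu^\circ$, with $|S|\ge H$. Let $Z$ be a set of at most $|S|/8$ coordinates, and let $1\le\nu\le2$. Suppose that $q_j(S)\ge H/2$ for all $j$, and that $\mu=\mu^\circ$ satisfies*

$$\|M(\mu)\|\le\nu,\qquad \ell_j(\mu)\le0\ \text{ for all }j.\tag{6}$$

*Then there is a state $\mu$ that satisfies (6), agrees with $\mu^\circ$ outside $S$, has $y_k(\mu)=y_k(\mu^\circ)$ for $k\in Z\cup\{0\}$, and has at most $|S|/2$ fractional indices.*

*Proof.* The states with the first three properties form a nonempty compact set. Let $\mu$ maximize $\|\mu\|^2$ on it, and suppose that its set $J$ of fractional indices has $|J|>|S|/2$. We will find a direction that contradicts maximality.

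Let $M_1$ be the last sum in (5), evaluated at $\mu$. We have $\sum_jW_j\,q_j(S)^2=\mathbf 1^TM_1\mathbf 1\le\nu|S|$. A monitor with $\ell_j(\mu)=0$ has $W_j\ge1$, so there are at most $8|S|/H^2$ such monitors. Also,

$$\operatorname{tr}M_1\le\sum_jW_j\,q_j(S)\le2\nu|S|/H .$$

Thus at most $8|S|/H$ eigenvalues of $M_1$ exceed $\nu/4$. By Weyl's inequality, at most $8|S|/H$ eigenvalues of $M(\mu)$ exceed $\nu/2$.

For $i\in J$, choose distinct points $v^i,w^i$ in the support of $\mu_i$. Given $h\in\mathbb R^J$, let $\mu(t)$ be obtained by moving mass $th_i$ from $w^i$ to $v^i$ for each $i\in J$. This is a state for small $|t|$. With $d_{ki}=v_k^i-w_k^i$, the mean $a_{ki}$ changes by $th_id_{ki}$, and the variance changes by

$$th_id_{ki}(v_k^i+w_k^i-2a_{ki})-t^2h_i^2d_{ki}^2 .$$

Hence, for a monitor $j$ with data $k,L,I$,

$$W_j(\mu(t))=W_j(\mu)\exp\big(tG_j(h)-40t^2Q_j(h)\big),$$

where

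$$G_j(h)=\sum_{i\in I\cap J}\beta_{ji}\frac{Ld_{ki}}{80}h_i,\qquad Q_j(h)=\sum_{i\in I\cap J}\Big(\frac{Ld_{ki}}{80}\Big)^2h_i^2,$$

and $\beta_{ji}=1+\frac L2(v_k^i+w_k^i-2a_{ki})$. Since $b_{ki}\le1/L$ on $I$, we have $|\beta_{ji}|\le2$.

Let $u$ be the positive unit eigenvector of $M(\mu)$. Put $\rho_j=W_j\,(q_j^Tu)^2$ and $M'=\sum_jW_jG_j(h)q_jq_j^T$. We impose the following homogeneous linear conditions on $h$.

1. The derivative of $\|\mu(t)\|^2$ at $0$ vanishes. The functions $y_k$ with $k\in Z\cup\{0\}$, and the $\ell_j$ with $\ell_j(\mu)=0$, are constant along $\mu(t)$.
2. The vector $M'u$ is orthogonal to all eigenvectors of $M(\mu)$ with eigenvalue greater than $\nu/2$.
3. At most $|J|/4$ further conditions ensure that $\sum_j\rho_jG_j(h)^2\le16\sum_j\rho_jQ_j(h)$.

To see that item 3 is possible, write $\sum_j\rho_jQ_j(h)=\sum_i\gamma_ih_i^2$. The form $\sum_j\rho_jG_j^2$ does not depend on the $h_i$ with $\gamma_i=0$. In the remaining variables $\sqrt{\gamma_i}\,h_i$, it is positive semidefinite with trace at most $4|J|$. So at most $|J|/4$ of its eigenvalues exceed $16$, and we require orthogonality to their eigenvectors.

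The total number of conditions is at most

$$2+\frac{|S|}8+\frac{8|S|}{H^2}+\frac{8|S|}H+\frac{|J|}4<\frac{|S|}4+\frac{|J|}4<|J| .$$

Some $h\ne0$ therefore satisfies them all, and then $\|\mu(t)\|^2=\|\mu\|^2+2t^2\|h\|^2$. To reach a contradiction, it remains to check that $\|M(\mu(t))\|\le\nu$ for small $|t|$. This is clear if $\|M(\mu)\|<\nu$, so assume $\|M(\mu)\|=\nu$.

By item 1, $M'$ is the derivative of $M(\mu(t))$ at $0$. Let $M''$ be the second derivative. The largest eigenvalue is simple, hence smooth in $t$, and its first derivative $u^TM'u$ vanishes by item 2. If $(\nu_l,u_l)$ are the other eigenpairs in an orthonormal eigenbasis, its second derivative is

$$u^TM''u+2\sum_l\frac{(u_l^TM'u)^2}{\nu-\nu_l}\le u^TM''u+\frac4\nu\|M'u\|^2,\tag{7}$$

again by item 2. For any unit vector $z$, the Cauchy–Schwarz inequality gives

$$(z^TM'u)^2\le(z^TM_1z)\sum_j\rho_jG_j^2\le\nu\sum_j\rho_jG_j^2 .$$

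Therefore (7) is at most

$$\sum_j\rho_j(5G_j^2-80Q_j)-\frac{\|h\|^2}{4n^2}(\mathbf 1^Tu)^2,$$

which is negative by item 3. So the largest eigenvalue has a local maximum at $t=0$, as required. □

### 3.3 Proof of proposition 2

We iterate lemma 3 in two ways, one for each term of the minimum in (3). For $L=1,2,4,\dots$ put

$$m^L_{ki}=\min\{Lb_{ki}^2,\,b_{ki}\}\ \text{ in scheme A},\qquad m^L_{ki}=\min\{L^2b_{ki}^2,\,1\}\ \text{ in scheme B}.$$

In both schemes $m^1_{ki}=b_{ki}^2$, $m_{ki}^L\le1$ and $m^{2L}_{ki}\le4m^L_{ki}$.

Let $L^*$ be the least power of two with $L^*\ge\log(16p)$. The *level* of a coordinate $k$ on a set $S$ is the least power of two $L<L^*$ with $m_k^L(S)\ge H$, or $L^*$ if there is none. Levels do not decrease when $S$ shrinks. A coordinate of level $L\ge2$ satisfies

$$m_k^L(S)<4H.\tag{8}$$

*The stages.* Start with no monitors, $\nu=1$, and a state with $y_k(\mu)=y_k$ for $0\le k\le p$. While the set $S$ of fractional indices has at least $H$ elements, perform the following stage.

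Restrict (5) to $S$, and discard the monitors of the coordinates whose level has changed. Give each coordinate $k$ of level $L\ge2$ that has no monitor a new one, with this $L$ and with $I=\{i\in S:b_{ki}\le1/L\}$. Choose $c$ so that its current weight equals a number $w_L\le1$, which implies $\ell\le0$. Increase $\nu$ if necessary so that (6) holds. Then apply lemma 3, with $Z$ the set of coordinates of level $1$.

Lemma 2 ii) gives $|Z|\le|S|/8$. Each stage at least halves $|S|$, so there are at most $\log_2(2p)\le2L^*$ stages.

*Choice of $q$ and $w_L$.* Restricting $M$ and discarding monitors cannot increase $\|M\|$. We must make sure that the new monitors never force $\nu$ above $2$. We use the inequality $qq^T\preceq q(S)\operatorname{diag}(q)$, valid for nonnegative vectors on $S$. The entries of a new $q$ outside $S$ play no role and are set to zero.

- *Level $L^*$, in both schemes.* Take $q=\mathbf 1$ on $S$ and $w_{L^*}=1/(8p^2)$. Each such monitor adds at most $1/(4p)$ to the norm, and at most $p$ are ever created. Their total contribution is at most $1/4$.

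- *Levels $2\le L<L^*$, scheme A.* Here $\Delta=0$. In each stage, apply lemma 2 iii) to the coordinates that receive a new monitor of level $L$, as (8) allows, and use the vectors $q_k$ it provides. Then $\|\sum_kq_kq_k^T\|\le16H^2e^{11L}$. Take $w_L=e^{-12L}/(128H^2L^*)$. These levels together add at most $1/(8L^*)$ per stage, and so at most $1/4$ overall.

- *Levels $2\le L<L^*$, scheme B.* Take $q=m_k^L$ on $S$ and $w_L=1/(32H\kappa^2L^3)$. Let $\Delta_{ii}$ be the sum of $4Hw_Lm_{ki}^L$ over the pairs $(k,L)$, $2\le L<L^*$, for which no monitor has yet been created. Since $\sum_km_{ki}^L\le L^2\kappa^2$, we have $\Delta_{ii}\le1/8$. Creating a monitor replaces the term $4Hw_L\operatorname{diag}(q)$ of $\Delta$ by $w_Lqq^T$. By (8), this does not increase $\|M\|$.

Thus $\nu\le3/2$ throughout.

The hypothesis $q(S)\ge H/2$ of lemma 3 also holds in every stage. At level $L^*$ we have $q(S)=|S|\ge H$. At a lower level, a monitor is kept only while $m_k^L(S)\ge H$, and then $q(S)\ge H-9$. So lemma 3 always applies.

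*The error.* During the stages $y_0(\mu)$ is constant, and so is $y_k(\mu)$ while $k$ has level $1$. Afterwards $k$ has a succession of monitors with increasing levels. Since $\ell\le0$ is preserved, the net increase of $\sum_{i\in I}a_{ki}$ over the life of one monitor is at most

$$\frac{80}L\log\frac1{w_L}+\frac L2\sum_{i\in I}b_{ki}^2.\tag{9}$$

The only other indices that can move during its life are those in $S\setminus I$, with $S$ taken at its creation. We call them *excluded*. For $L=L^*$, (9) is at most $K$ in both schemes, by (8) and $L^*\ge\log(16p)$.

In scheme A, (8) gives

$$L\sum_{i\in I}b_{ki}^2+\sum_{i\in S\setminus I}b_{ki}<4H.$$

So $y_k$ increases by at most $K(1+L^{-1}\log L^*)$ during the life of a monitor of level $L$, excluded indices included. Summing over $L=2,4,\dots,L^*$ gives at most $K\log L^*\le K\log\log(16p)$.

In scheme B, (8) gives $L\sum_{i\in I}b_{ki}^2\le4H/L$. For $L<L^*$, (9) is then at most $KL^{-1}\log(2\kappa L)$. The sum of (9) over all levels is at most $K\log(2+\kappa)$.

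It remains to count the excluded indices in scheme B. Once excluded, an index stays outside $I$ for all later monitors of $k$, so its total contribution from then on is at most $b_{ki}$. Fix a power of two $L'\ge2$, and consider the indices with $1/L'<b_{ki}\le2/L'$ that are ever excluded. All of them were fractional when the first monitor of $k$ with level $L\ge L'$ was created, and each has $m_{ki}^L=1$. By (8) there are fewer than $4H$ of them. The excluded indices therefore contribute at most $\sum_{L'}8H/L'\le8H$.

When the stages end, fewer than $H$ indices are fractional. For each of them, choose a point of $V_i$ with least coordinate $0$. This does not increase $y_0$, and it increases each $y_k$ by at most $H$. Taking the better scheme and undoing the rescaling gives (3). □

## 4 Lower bounds

The first part of the next result uses a first moment argument. The second uses a binary tree matrix, a familiar device in discrepancy theory (see for example [13]), with harmonic weights.

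**Proposition 3.** *Fix $(\Omega,\mathcal F,P)$ and $\mathcal G$. Consider problems that satisfy assumptions 1–3, with $C=\{-1,1\}\times[0,1]$ and with $f$, $g_2$ affine in $z$.*

*i) Every bounded nonnegative array $b$, indexed by the constraints and the atoms, is a nonconvexity bound for such a problem whose relative gap is at least $\min\{1,\tau(b)\}/10$.*

*ii) If $p\ge2$ and $\mathcal G$ has at least $p-1$ atoms, there is such a problem with relative gap at least $1/3$ and a nonconvexity bound $b$ with $\tau(b)\le K/\log\log(16p)$.*

*Proof.* We begin with a general construction. Suppose that $S$ is finite, $|u_{ki}|\le b_{ki}/2$ for $i\in S$, and

$$d=\min_{s\in\{-1,1\}^S}\ \max_k\sum_{i\in S}u_{ki}s_i>0 .$$

Define

$$f(z)=-z_2,\qquad g_2^k(z)=z_1\sum_{i\in S}u_{ki}\frac{1_{A_i}}{P(A_i)}-(1+d)z_2 .$$

Every point of $\operatorname{conv}Y_i$ lies between the images of $(-1,z_2)$ and $(1,z_2)$ for some $z_2$, so $b$ is a nonconvexity bound. Let $x_0$ use minimizing signs $s_i$ on the atoms in $S$, and $z_2=1$ everywhere. It satisfies assumption 3, and $\mathbf E[f(x_0)]=-1$.

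The constant decisions $(1,0)$ and $(-1,0)$ have opposite Lagrangians, so $\varphi\ge0=\varphi(0)$. Every feasible decision has $\mathbf E[f(x)]\le-d/(1+d)$. The relative gap is therefore at least $d/(1+d)$.

i) The case $\tau=0$ is trivial. Suppose first that $\tau>\sup b_{ki}$. Then (2) fails for some $t\ge\tau/2$ and some $S$. Choose $u_{ki}=\pm b_{ki}/2$ with independent uniform signs. For fixed $s$, the rows are independent, so the probability that $\sum_iu_{ki}s_i\le t/2$ for all $k$ is less than $e^{-|S|}$. A union bound over the $2^{|S|}$ vectors $s$ gives a choice with $d\ge\tau/4$. The relative gap is then at least $\min\{1,\tau\}/5$.

Suppose now that $\tau=\sup b_{ki}>0$. Choose $k,i$ with $d:=b_{ki}/2\ge\tau/4$. Put $\alpha=d/(2+2d)$ and $\psi=1_{A_i}/P(A_i)$, and define

$$f(z)=\alpha\psi z_1-z_2,\qquad g_2^k(z)=d\psi z_1-(1+d)z_2,\qquad g_2^l=-1\ \ (l\ne k).$$

As before, $b$ is a nonconvexity bound. The decision $x_0=(1,1)$ satisfies assumption 3 and has value $\alpha-1$. Whatever its sign on $A_i$, a feasible decision has value at most $-\alpha$.

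Averaging over the decisions $(\pm1,0)$ shows that $\varphi\ge0$. Moreover $\varphi=0$ when $\lambda_k=\alpha/d$ and the other multipliers vanish. The relative gap is at least $\alpha/(1-\alpha)\ge\min\{1,\tau\}/10$.

ii) Let $r=\lfloor\log_2p\rfloor$ and $\eta=(\sum_{j=1}^r1/j)^{-1}$, so that $\eta\le K/\log\log(16p)$. Identify $2^r$ constraints with the leaves of a complete binary tree, and $2^r-1$ atoms with its internal nodes. A node of height $j$ has $2^j$ leaves below it.

If leaf $k$ lies below node $i$ of height $j$, put $b_{ki}=\eta/j$, and put $u_{ki}=\pm b_{ki}/2$ according to whether $k$ is in the left or the right subtree of $i$. All other entries are zero. Given signs $s$, descend from the root, going left at node $i$ if $s_i=1$ and right otherwise. The leaf reached has $\sum_iu_{ki}s_i=1/2$. So $d=1/2$, and the relative gap is at least $1/3$.

Finally we show that $\tau\le2\eta$. Let $S$ be any set of indices. Leaves with no ancestor in $S$ contribute nothing to (2). If the lowest ancestor of $k$ in $S$ has height $j$, then $\sum_{i\in S}b_{ki}^2\le2\eta^2/j$, and Hoeffding's inequality gives

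$$\Pr\Big[\sum_{i\in S}\xi_ib_{ki}>2\eta\Big]\le e^{-j}.$$

Charge this probability to that ancestor. A node of height $j$ receives at most $2^je^{-j}\le1$, so (2) holds with $t=2\eta$. □

## 5 The selective editing problem

In the model of [2] there are $N$ questionnaires and $p$ statistics. The random vector $\epsilon^k\in\mathbb R^N$ lists the contributions of the observation errors to statistic $k$. We assume that it is square integrable.

A selection strategy is a $\mathcal G$-measurable vector $r\in[0,1]^N$. Questionnaire $l$ is left unedited when $\tilde r_l=1_{\{\chi_l<r_l\}}$ equals $1$, where $\chi$ is uniform on $(0,1)^N$ and independent of $\mathcal F$. The strategy is *integer* if $r\in\{0,1\}^N$. For tolerances $e_k>0$, the problem is

$$[P_Q]\qquad\max_r\ \mathbf E[\mathbf 1^T\tilde r]\quad\text{s.t.}\quad\mathbf E[(\tilde r^T\epsilon^k)^2]\le e_k^2,\quad k=1,\dots,p.$$

In [2] this problem is replaced by a convex one, whose solution is shown to solve $[P_Q]$ if it happens to be integer. Proposition 1 gives a statement about integer strategies without that proviso.

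**Proposition 4.** *Let $v_Q$ be the supremum in $[P_Q]$, and let $\delta$ be given by (3) for the array*

$$b_{ki}=e_k^{-2}\max_{z\in\{0,1\}^N}\mathbf E[(z^T\epsilon^k)^21_{A_i}].$$

*There is a feasible integer strategy with value at least $(1-\delta)v_Q$. In particular, if $\mathcal G$ has no atoms, an integer strategy solves $[P_Q]$.*

*Proof.* Take $C=\{0,1\}^N$, $f(z)=\mathbf 1^Tz$, $g_2^k(z)=e_k^{-2}(z^T\epsilon^k)^2-1$ and $x_0=0$. Assumptions 1–3 hold, and $b$ is a nonconvexity bound.

For any strategy and any fixed value of $\chi$, the vector $\tilde r$ belongs to $X$. By Fubini's theorem, $\mathbf E[\theta(\tilde r)]$ lies in the compact set $\operatorname{conv}Y$. Thus $v_Q$ is at most the value $\varphi(\bar\lambda)$ of (4). Since $\mathbf E[f(x_0)]=0$, proposition 1 ii) gives a feasible integer strategy with value at least $(1-\min\{1,\delta\})\varphi(\bar\lambda)\ge(1-\delta)v_Q$. □

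## 6 Conclusions

Under assumptions 1–3, neither convexity nor countable generation of the information is needed for the existence of primal and dual solutions. The duality statement of [2] holds with an error that vanishes in the convex and atomless cases and is otherwise controlled by the threshold $\tau$.

For every array of nonconvexity bounds, the worst relative gap is at least $\min\{1,\tau\}/10$ and at most $K_0\tau\log\log(16p)$. It has the order of the lower bound when $\kappa/\tau$ is bounded, and the order of the upper bound in the tree example. Hence neither estimate can be improved, beyond constants, as a bound linear in $\tau$ with a factor depending only on $p$. We do not determine where between the two a general array lies, and we make no claim about the cost of computing the rounding.
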